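# BEYOND ONE BRANCHING POINT: NEAR-MINIMAX EFFECT GROUPING FOR BLACK-BOX GRADIENT ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Effect-Class Exploration (ECE) saves environment interactions by grouping actions that have the same outcome at one turn of a rollout. We determine, within a factor of 100, the best asymptotic budget constant of any collector that may branch, group, and prune at every turn. The policy and horizon $H$ are fixed, and collectors observe only effect labels and the gradient contributions of completed rollouts. The worst case is taken over instances with a given positive bound on node variance, given per-turn variance bounds, and given per-turn families of effect distributions. A family must contain a line segment if its turn's effects may carry variance. The constant is described by a Bellman recursion with one scalar state. Our lower bound covers adaptive and biased collectors, and a recursive form of ECE matches it. The factor of 100 does not depend on the horizon, the number of effects, or the dimension. In this model, ECE's worst-case constant can be improved by a factor of order $H$ and by no more. More duplicated effects can also make estimation harder by an unbounded factor.

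## 1 INTRODUCTION

Language model agents learn from rollouts, and every turn of a rollout consumes an environment interaction. Restorable states let a collector choose where to spend these interactions. Recent methods branch at uncertain turns (Dong et al., 2026) or share prefixes in a tree (Ji et al., 2026).

Effect-Class Exploration (Anonymous, 2026) also contracts the tree. It probes $M$ candidate actions at one node, groups equal outcomes, and continues one weighted representative per group. Its main theorem computes ECE's *budget constant*, the limit of budget times mean squared error (MSE), and compares it with that of direct sampling. This leaves open how much a different collector could gain.

Grouping at several turns raises a problem that one turn does not. The classes separated at one turn are separated again at the next, so accuracy at different turns has multiplicative costs. Class weights also become random, and a class that is accidentally light still needs a full continuation. An analysis that loses a constant per turn would lose a factor exponential in the horizon.

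We track both phenomena with one number per trajectory, which we call its *resolution*. For a fixed policy, a fixed horizon, and the black-box model of Section 4, we obtain three results.

- **A lower bound for all collectors.** It accounts for the probes needed to learn effect frequencies and the continuations needed to evaluate classes.
- **A collector that matches it.** Recursive ECE comes within a factor of 100 at every horizon. Representatives keep their own histories, and equal effects need not have equal futures.
- **Limits on what grouping can save.** The largest improvement over ECE's worst-case constant has order $H$. We give a closed form when effect variance decreases over turns and within-effect variance vanishes. We also show that more duplication can raise the optimal constant.

## 2 RELATED WORK

**Rollout allocation.** The closest work is Anonymous (2026). We apply its variance decomposition at every turn and use its efficiency measure. Lu et al. (2026) derive weights under which sums over rollout trees recover chain expectations. Paczolay et al. (2026) prove oracle lower bounds for policy optimization. We study one gradient estimate and charge for individual turns.

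**Stratification.** Classifying many units cheaply and measuring a few is two-phase sampling (Neyman, 1938). Chen (1992) keeps one weighted representative per stratum throughout a search tree. Carpentier & Munos (2012) prove minimax bounds for adaptive stratified sampling with one stage. Assigning independent random values to units to obtain a lower bound follows Godambe & Joshi (1965). Our hard instances must also decide which turns those values ignore.

**Splitting and merging.** Our collector is a weighted ensemble sampler (Huber & Kim, 1996) whose bins are sibling effect classes. Its martingale variance analysis is standard (Aristoff, 2016). Webber et al. (2020) study optimal variance among splitting methods for Markov chain averages. Our comparison includes arbitrary estimators and charges for every occupied bin. The occupancy estimate uses size-biasing (Lyons et al., 1995) and resembles the resistance bound for tree percolation (Lyons, 1992). Here the branching rule depends on the random weights, so that bound does not apply directly.

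## 3 PRELIMINARY STUDY

Let $H\ge2$, and let the effects $Z_1,Z_2$ of the first two turns be independent fair signs. Give each node an independent fair sign $\xi$, and let a rollout contribute

$$X=\xi/\sqrt H+Z_1+Z_2 .$$

Direct sampling has budget constant $2H+1$.

Width-$M$ ECE continues $\kappa=2(1-2^{-M})$ representatives on average. By Theorem 1 of Anonymous (2026), its constant is at least

$$\big(M+(H-1)\kappa\big)\frac{M+1}{2M}\ \ge\ H(1-2^{-M})\frac{M+1}{M}\ \ge\ H. \tag{1}$$

Now use $2H$ probes at the first turn. From each representative, draw as many second-turn probes as its class had members, and group again. At most four representatives remain. The cost is at most $8H$ and the variance is $2/H$, so the constant is at most $16$.

With $k$ informative turns, the same design leaves up to $2^k$ representatives per node. This makes it expensive to average over nodes.

> **Compounding classes.** Grouping again can save a factor of order $H$, but each turn at which classes are separated multiplies the cost of averaging over everything before it.

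## 4 METHOD

### 4.1 Estimation Objective

Fix the policy. A rollout starts at a random node $h_0$ and produces histories $h_1,\dots,h_H$, each extending the last. Turn $t$ has an effect label $Z_t\in\mathbb N$, determined by $h_t$. The conditional law $p(\cdot\mid h_{t-1})$ of this label has finite support. A complete history determines a square-integrable gradient contribution $X\in\mathbb R^d$. The target is $g_\star=\mathbb EX$.

A *collector* may draw fresh nodes for free. For one interaction, it may *probe* any incomplete history it has generated, obtaining an independent one-turn extension. It sees the extension's label, and it sees $X$ if the extension is complete. Its choices and its output may depend arbitrarily on these observations and on private randomness. It must stop within $B$ interactions.

This is the black-box access that ECE uses. It excludes methods that read action probabilities, choose actions off-policy, or replay one history's actions under another.

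### 4.2 Turn-Wise Variability

Write $m_t=\mathbb E[X\mid h_t]$ and $\bar m_t=\mathbb E[X\mid h_{t-1},Z_t]$. Fix numbers $T,A_t,W_t\ge0$ and nonempty families $\mathcal P_t$ of finitely supported laws. The class $\mathfrak F$ contains all instances that satisfy, for $1\le t\le H$,

$$\mathbb E\|m_0-g_\star\|^2\le T,\qquad \mathbb E\|\bar m_t-m_{t-1}\|^2\le A_t,\qquad \mathbb E\|m_t-\bar m_t\|^2\le W_t, \tag{2}$$

and have $p(\cdot\mid h_{t-1})\in\mathcal P_t$ at every history.

The components in Eq. (2) measure variability across nodes, between effects, and within effects. They sum to the variance of $X$. The effect law may depend on the entire language history. Examples of $\mathcal P_t$ are all laws on $J$ labels and a neighborhood of a measured law. The minimax risk is

$$\mathcal R^\star(B)=\inf_{\text{collectors}}\ \sup_{\mathfrak F}\ \mathbb E\|\widehat g-g_\star\|^2 .$$

A bound on $\mathcal C^\star$ below means that the bound holds for both the lower and the upper limit of $B\mathcal R^\star(B)$ as $B\to\infty$.

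### 4.3 Recursive Representative Continuations

A *schedule* $\mathbf a$ consists of $a_0\in(0,\infty)$ and thresholds $a_t,c_t\in(0,\infty]$ for $1\le t\le H$. Let $\langle x\rangle=\max\{1,\lceil x\rceil\}$.

A pool of *recursive ECE* starts from one fresh node with weight $a_0$. At turn $t$, each representative $(h,w)$ is processed independently:

1. Probe $h$ exactly $n=\langle w/\min(a_t,c_t)\rangle$ times.
2. Give each observed effect $e$, seen $N_e$ times, the weight $w_e=wN_e/n$.
3. Keep $k_e=\langle w_e/c_t\rangle$ uniformly chosen members of that class, each with weight $w_e/k_e$.

Step 3 is possible because $w/n\le c_t$ implies $k_e\le N_e$. The total weight stays equal to $a_0$. The pool returns $a_0^{-1}\sum wX$, summed over its final representatives.

Ordinary ECE is the schedule $a_0=1$, $a_1=1/M$, with all other thresholds infinite.

### 4.4 Interaction Cost and Resource Allocation

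Along an ordinary rollout, let $q_t=p(Z_t\mid h_{t-1})$. Define the *resolution* by $r_0=a_0$ and $r_t=\Phi_t(r_{t-1},q_t)$, where

$$\Phi_t(r,q)=\min\big\{c_t,\ qr+(1-q)\min(r,a_t)\big\}. \tag{3}$$

The resolution is a proxy for the weight of a representative following that rollout. It never increases. The largest expected value of $\sum_{t=1}^H1/r_t$ is $F(\mathbf a)=U_0(a_0)$, where $U_H=0$ and

$$U_{t-1}(r)=\sup_{p\in\mathcal P_t}\sum_ep_e\left[\frac1{\Phi_t(r,p_e)}+U_t\big(\Phi_t(r,p_e)\big)\right]. \tag{4}$$

By induction, $F$ is finite, nonincreasing in every entry of $\mathbf a$, and homogeneous of degree $-1$. With the convention $\infty\cdot0=0$, put

$$S(\mathbf a)=a_0T+\sum_{t=1}^H(a_tA_t+c_tW_t).$$

**Proposition 1 (Variance and cost of a pool).** *On every instance in $\mathfrak F$, a pool is unbiased and has MSE at most $S(\mathbf a)/a_0$. Its expected cost is at most $a_0\big[\sum_{t=1}^H1/a_t+81F(\mathbf a)\big]$.*

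**Statistical efficiency.** Define a probe constant and a continuation constant by

$$\Gamma_{\rm P}=\Big(\sum_{t=1}^H\sqrt{A_t}\Big)^2,\qquad \Gamma_{\rm C}=\inf_{\mathbf a}S(\mathbf a)F(\mathbf a),$$

and let $\Gamma=\max\{\Gamma_{\rm P},\Gamma_{\rm C}\}$.

**Theorem 1 (Minimax budget constant).** *Suppose $T>0$. Whenever $A_t>0$, suppose $\mathcal P_t$ contains the line segment between two distinct laws. Then*

$$\Gamma\ \le\ \mathcal C^\star\ \le\ 100\,\Gamma .$$

*For every $\varepsilon>0$, averaging pools of recursive ECE with one fixed schedule achieves a constant of at most $(100+\varepsilon)\Gamma$, uniformly over $\mathfrak F$.*

The segment condition ensures that effect frequencies are not known exactly. The schedule depends on the class, but not on the instance.

*Proof sketch.* The expected number of representatives is $a_0$ times the mean reciprocal weight of a size-biased representative. A potential function compares this weight with $r_t$, with no loss accumulating over turns.

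Perturbing effect frequencies gives the lower bound $\Gamma_{\rm P}$. For $\Gamma_{\rm C}$, we attach hidden Gaussian values to a decision tree that ignores turn $t$ whenever $a_t\ge r_{t-1}$. Each interaction reveals at most one value. The variance components of these instances reproduce Eq. (3), and convex duality gives a mixture of them that lies in $\mathfrak F$. Appendix A contains the full proofs. □

## 5 CONSEQUENCES

### 5.1 Distance from One-Turn Grouping

**Corollary 1.** *Under the assumptions of Theorem 1, ECE at its best width has worst-case constant at most $2H\,\mathcal C^\star$. For every $H\ge2$, there is such a class on which ECE has worst-case constant at least $H\mathcal C^\star/16$ at every width.*

### 5.2 How Many Turns Can Be Exploited

**Corollary 2.** *Let every $\mathcal P_t$ consist of all laws on $J\ge2$ labels. Suppose $T>0$, every $W_t=0$, and $A_1\ge\dots\ge A_H$. Put*

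$$\Lambda=\min_{0\le j\le H}\Big\{J^jT+\sum_{t>j}A_t\Big\}.$$

*Then $\tfrac17(\Gamma_{\rm P}+H\Lambda)\le\mathcal C^\star\le5(\Gamma_{\rm P}+H\Lambda)$.*

If $T\ge J^{-m}\sum_tA_t$, then $\Lambda\ge\sum_{t>m}A_t$. Every collector then pays at least one seventh of the direct-sampling price for all turns after the $m$th. Node variability therefore confines large savings to logarithmically many turns, even when effect classes lose no information.

### 5.3 More Duplicates Can Cost More

At one turn, equiprobable effects maximize the expected number of classes. Across several turns they need not be the hardest case.

**Corollary 3.** *For an integer $k\ge2$, let $A=k^2(4k)^k$, $H=k^2A$, and $T=2^{-k}$. Set $A_t=A$ and $W_t=2^{t-k}$ for $t\le k$, and set both to zero afterward. Use binary effect laws $(p,1-p)$ at every turn.*

- *If the allowed laws are those with $|p-\frac12|\le\frac1{4k}$, then $\mathcal C^\star\le200(k+1)H$.*
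- *If the allowed laws are those with $p\le\frac1{4k}$, then $\mathcal C^\star\ge k^2H/16$.*

The second family has more duplicates in expectation at every width above one. Under the same variance bounds, its minimax constant is larger by a factor $\Omega(k)$.

## 6 CONCLUSION

For black-box estimation at a fixed policy and horizon, one scalar recursion determines up to a constant what branching, grouping, and pruning can achieve. Recursive ECE reaches this limit with two thresholds per turn. The factor of 100 is not optimized and is too large to rank methods at short horizons. We report no experiments and make no claim about training convergence. It remains open whether the same guarantee holds when the schedule must be learned as the policy changes.

## REFERENCES

Anonymous. Beyond action diversity: Effect-class exploration for LLM agents. Submission to ICLR 2027, 2026.

D. Aristoff. Analysis and optimization of weighted ensemble sampling. arXiv:1609.05887, 2016.

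A. Carpentier and R. Munos. Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095, 2012.

P. C. Chen. Heuristic sampling: A method for predicting the performance of tree searching programs. *SIAM Journal on Computing*, 21, 1992.

G. Dong et al. Agentic reinforced policy optimization. In *ICLR*, 2026.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

V. P. Godambe and V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations. I. *Annals of Mathematical Statistics*, 36, 1965.

G. A. Huber and S. Kim. Weighted-ensemble Brownian dynamics simulations for protein association reactions. *Biophysical Journal*, 70, 1996.

Y. Ji et al. Tree search for LLM agent reinforcement learning. In *ICLR*, 2026.

J. Lu et al. OPTS-TTPO: Enhancing finite-sample policy-gradient learning with tree search. arXiv:2609.40035, 2026.

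D. G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

R. Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 20, 1992.

R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 23, 1995.

J. Neyman. Contribution to the theory of sampling human populations. *Journal of the American Statistical Association*, 33, 1938.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

R. J. Webber, D. Aristoff, and G. Simpson. A splitting method to reduce MCMC variance. arXiv:2011.13899, 2020.

## A PROOFS

### A.1 A Horizon-Free Occupancy Bound

A *step* $(\alpha,q)\in(0,\infty]\times[0,1]$ acts on a random weight $w$ and on a number $r$ by

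$$w\mapsto\frac wn\big(1+\mathrm{Bin}(n-1,q)\big)\quad\text{with } n=\langle w/\alpha\rangle,\qquad\qquad r\mapsto qr+(1-q)\min(r,\alpha).$$

Each step uses fresh binomial randomness.

**Lemma 1.** *Start from a deterministic value $w=r>0$. After any fixed finite sequence of steps, $\mathbb E[1/w]\le80/r$.*

*Proof.* Steps with $\alpha=\infty$ change nothing, so omit them.

**Interpolation.** Run each step in continuous time, for duration $\ln(1/q)$. At its start, set $\Delta=w/n$ and $N=n$. Let $N$ decrease by one at rate $N-1$, and put $w=\Delta N$. The final weight has the required law. The case $q=0$ follows by letting the duration tend to infinity, which is valid because $w$ takes finitely many values. We always have $\Delta\le\alpha$. If $n\ge2$, then $n<2w/\alpha$ at the start of the step, so $\Delta>\alpha/2$.

Introduce a deterministic value $v$, initially equal to $r$. During a step it follows $\dot v=-(v-\alpha/4)$ while $v>\alpha/2$, and is constant otherwise. A step therefore either leaves $v$ unchanged or ends at a value of at least $qv+(1-q)\alpha/4$. The new $r$ is at most both $r$ and $qr+(1-q)\alpha$. By induction, $r\le4v$ after every step.

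**Potential.** Put $y=w/v$ and

$$f(y)=1/y-2\ln y+3y .$$

Then $f(1)=4$, $f(y)\ge1/y$, and $f$ is nondecreasing on $[1,\infty)$. We show that $\mathbb Ef(y)\le20$ at all times.

While $v\le\alpha/2$, the value $v$ is constant. A jump lowers $w$ but leaves it at least $\Delta>v$. Hence $f(y)$ does not increase.

While $v>\alpha/2$, put $\epsilon=\alpha/(4v)<1/2$. Between jumps, $\dot y=(1-\epsilon)y$. Let $\mathcal G$ denote the generator.

If $N\ge2$, then $y/N=\Delta/v\in(2\epsilon,4\epsilon]$. The trapezoid rule gives $(N-1)\ln\frac N{N-1}\le1-\frac1{2N}$. Therefore

$$\mathcal G(1/y)=\frac\epsilon y,\qquad \mathcal G(-\ln y)\le\epsilon-\frac1{2N}\le\epsilon-\frac\epsilon y,\qquad \mathcal Gy=\frac yN-\epsilon y\le\epsilon(4-y).$$

Adding these with weights $1,2,3$ yields

$$\mathcal Gf\le\epsilon\,(14-1/y-3y). \tag{5}$$

If $N=1$, then $y\le4\epsilon$ and

$$\mathcal Gf=(1-\epsilon)(-1/y-2+3y)\le-\epsilon/y+12\epsilon-3\epsilon y .$$

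So Eq. (5) holds in this case too.

Concavity of the logarithm gives $2\ln(1/y)\le\frac1{7y}+2(\ln14-1)\le\frac1{7y}+4$. Thus $f\le\frac87(1/y+3y)+4$, and Eq. (5) implies $\mathcal Gf\le\frac78\epsilon(20-f)$. Since $\epsilon$ is deterministic,

$$\frac{d}{d\tau}\mathbb Ef\le\tfrac78\epsilon\,(20-\mathbb Ef).$$

This preserves $\mathbb Ef\le20$. Finally, $\mathbb E[1/w]\le20/v\le80/r$. □

### A.2 Proof of Proposition 1

**A size-biased representative.** Draw an ordinary rollout and set $\omega_0=a_0$. Given the rollout, obtain $\omega_t$ from $\omega_{t-1}$ by applying the step $(\min(a_t,c_t),q_t)$ and then the step $(c_t,0)$. We claim that, for every measurable $\psi\ge0$,

$$\mathbb E\sum_{(h,w)\text{ kept at turn }t}w\,\psi(h,w)=a_0\,\mathbb E\psi(h_t,\omega_t). \tag{6}$$

Condition on a parent $(h,w)$ and the labels of its probes. The kept members are independent, and a member of class $e$ has the law of an extension of $h$ conditioned on $e$. Also, for any function $\varphi$,

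$$\mathbb E[N_e\varphi(N_e)]=np_e\,\mathbb E\varphi\big(1+\mathrm{Bin}(n-1,p_e)\big).$$

Summing over $e$ produces the first of the two steps. Dividing $w_e$ among $k_e$ members produces the second. Induction on $t$ proves Eq. (6).

**Variance.** The sums $\sum w\,m_t(h)$ over successive turns form a martingale that starts at $a_0m_0$. This proves unbiasedness.

Let $A(h)$ be the between-effect variance at a parent $h$, and let $W(h,e)$ be the variance of $m_t$ within class $e$. Conditioning on the labels shows that this parent's increment has variance

$$\frac{w^2}nA(h)+\sum_e\mathbb E\Big[\frac{w_e^2}{k_e}\Big]W(h,e)\ \le\ w\Big[a_tA(h)+c_t\sum_ep_eW(h,e)\Big].$$

Different parents are conditionally independent. By Eq. (6), turn $t$ contributes at most $a_0(a_tA_t+c_tW_t)$. Add the node term $a_0^2T$ and divide by $a_0^2$.

**Cost.** The two steps of turn $t$ send $r$ to $\Phi_t(r,q_t)$. This is immediate if $c_t\ge\min(r,a_t)$, and otherwise both results equal $c_t$.

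Let $K_t$ count the representatives after turn $t$. Apply Eq. (6) with $\psi=1/w$, and then Lemma 1 conditionally on the rollout. This gives $\mathbb EK_t\le80a_0\mathbb E[1/r_t]$.

Turn $t$ uses at most $K_{t-1}+a_0/a_t+a_0/c_t$ probes. Since $r_t\le\min(r_{t-1},c_t)$, its expected cost is at most $a_0/a_t+81a_0\mathbb E[1/r_t]$. Backward induction in Eq. (4) gives $\mathbb E\sum_t1/r_t\le F(\mathbf a)$. □

### A.3 The Upper Bound under a Hard Budget

**Lemma 2.** *Fix a schedule whose pools have expected cost at most $\bar c$ and MSE at most $\bar v$ throughout $\mathfrak F$. For every $\varepsilon\in(0,1)$, averaging its pools achieves a constant of at most $\bar c\bar v/(1-\varepsilon)$, uniformly over $\mathfrak F$.*

*Proof.* Each parent uses a bounded number of probes, so a pool costs at most some $R$ depending only on the schedule. Plan $N=\lfloor(1-\varepsilon)B/\bar c\rfloor$ independent pools, and average those completed within the budget. For large $B$, at least one is completed.

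Let $\zeta_j$ be the error of pool $j$, and let $E$ be the event that the $N$ pools together cost more than $B$. On $E$, the squared error is at most $\sum_j\|\zeta_j\|^2$.

For each $j$, the event $E$ implies that the other pools cost more than $B-R$. That event is independent of $\zeta_j$. By Hoeffding's inequality, its probability is at most $\exp\{-2(\varepsilon B-R)^2/(NR^2)\}$ for large $B$. The MSE is therefore at most $\bar v/N+N\bar v e^{-\Omega(B)}$, uniformly over $\mathfrak F$. □

Choose a schedule with $SF\le\Gamma_{\rm C}+\varepsilon$. Rescale it so that $S=81F\le9\sqrt{\Gamma_{\rm C}+\varepsilon}$. For each $t\ge1$, increase $a_t$ by $A_t^{-1/2}$, read as $\infty$ if $A_t=0$.

This adds $\sqrt{\Gamma_{\rm P}}$ to $S$, does not increase $F$, and ensures $\sum_t1/a_t\le\sqrt{\Gamma_{\rm P}}$. By Proposition 1, we may take

$$\bar c\,\bar v\le\big(\sqrt{\Gamma_{\rm P}}+9\sqrt{\Gamma_{\rm C}+\varepsilon}\big)^2 .$$

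Lemma 2 and $\varepsilon\downarrow0$ prove the upper bound in Theorem 1.

### A.4 The Probe Lower Bound

We use the van Trees inequality with a squared-cosine prior (Gill & Levit, 1995). Suppose an experiment has a smooth likelihood in $\delta\in[-\delta_0,\delta_0]$, with Fisher information at most $I$. Then every estimator of $D\delta$ satisfies

$$\sup_{|\delta|\le\delta_0}\mathbb E_\delta(\widehat g-D\delta)^2\ \ge\ \frac{D^2}{I+\pi^2/\delta_0^2}. \tag{7}$$

All hard instances below have scalar $X$. Such an $X$ can be realized as a policy-gradient contribution, by a variant of Eq. (78) of Anonymous (2026). End the last turn with a sign $Y$ whose logit is $\theta X$, omit $Y$ from the label, and give return $2Y$. At $\theta=0$, return times score equals $X$.

Fix $\varepsilon\in(0,1)$. For each $t$ with $A_t>0$, let $p_t$ be the midpoint of a segment in $\mathcal P_t$. There is a function $\phi_t$, with mean zero and variance one under $p_t$, such that $p_t(1+\delta\phi_t)\in\mathcal P_t$ for all small $|\delta|$. Draw effects independently from these laws, and use any fixed allowed law at the other turns. Set

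$$X=(1-\varepsilon)\sum_{t:A_t>0}\sqrt{A_t}\,\phi_t(Z_t).$$

For small $\delta_0$, these instances lie in $\mathfrak F$ and have $g_\star=(1-\varepsilon)\sqrt{\Gamma_{\rm P}}\,\delta$.

A probe has Fisher information at most $\max_t\mathbb E_{p_t}[\phi_t^2/(1+\delta\phi_t)]$. This is at most $1+\varepsilon$ once $\delta_0$ is small enough. The scores of successive probes are martingale differences, and $X$ is determined by the labels. The transcript thus has information at most $(1+\varepsilon)B$. Equation (7) and $\varepsilon\downarrow0$ give $\mathcal C^\star\ge\Gamma_{\rm P}$.

### A.5 The Continuation Lower Bound

**Plans.** A *plan* is a finite rooted tree with all leaves at depth $H$, together with the following data.

- Each vertex $u$ at depth $t-1$ has a law $p_u\in\mathcal P_t$. It either *reads* turn $t$, with one child per possible effect, or *skips* it, with a single child. It must skip if $A_t=0$.
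- Some vertices are *fresh*, including the root. No vertex at depth $t\ge1$ is fresh if $W_t=0$.
- Each nonroot vertex has a coefficient $\sigma_u\ge0$.

A plan and a parameter $\delta$ define an instance. The rollout follows a path $u_0,\dots,u_H$, drawing $Z_t$ from $p_{u_{t-1}}$. A history arriving at a fresh vertex receives a new hidden array $(\xi_u)$ of independent $\mathcal N(\delta,1)$ variables. Every other history inherits its parent's array. Writing $\xi^{(t)}$ for the array held by $h_t$, set

$$X=\sum_{t=1}^H\sigma_{u_t}\xi^{(t)}_{u_t}.$$

Let $P(u)$ be the probability of visiting $u$. Then $g_\star=D\delta$, where $D=\sum_uP(u)\sigma_u$. Sums over $u$ omit the root.

**Variance components.** Given a schedule, set $r(\text{root})=a_0$. For a child $u'$ of $u$ at depth $t$, put $p=P(u')/P(u)$ and

$$r(u')=\begin{cases}c_t,&u'\text{ fresh},\\ p\,r(u)+(1-p)a_t,&\text{otherwise}.\end{cases}$$

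Let $T',A_t',W_t'$ be the instance's variance components at $\delta=0$. We claim that

$$a_0T'+\sum_t(a_tA_t'+c_tW_t')=\sum_uP(u)\sigma_u^2\,r(u). \tag{8}$$

Write $X=\sum_uX_u$, where $X_u$ is the term contributed by $u$ and is zero if $u$ is not visited. Changing the sign of every copy of $\xi_u$ preserves the law. Cross terms therefore vanish in each component, and we may treat each $X_u$ separately.

Let $u_0,\dots,u_m=u$ be the path to $u$, and let $u_s$ be its last fresh vertex. The conditional mean of $X_u$ is zero until the array at depth $s$ is drawn. For $s\le t\le m$,

$$\mathbb E[X_u\mid h_t]=\sigma_u\xi^{(s)}_u\,\frac{P(u)}{P(u_t)}\,\mathbf 1\{u_t\text{ is visited}\}.$$

This has second moment $\sigma_u^2P(u)^2/P(u_t)$. For $s<t\le m$, it is determined by $(h_{t-1},Z_t)$. It does not change after depth $m$. With $c_0:=a_0$, the contribution of $X_u$ to the left side of Eq. (8) is therefore

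$$\sigma_u^2P(u)^2\left[\frac{c_s}{P(u_s)}+\sum_{t=s+1}^ma_t\Big(\frac1{P(u_t)}-\frac1{P(u_{t-1})}\Big)\right].$$

By the recursion for $r$, the bracket equals $r(u)/P(u)$. This proves Eq. (8).

**A plan for each schedule.** Consider a schedule that is infinite exactly where the corresponding bound in Eq. (2) is zero. Build a plan from the root downward. At a vertex $u$ of depth $t-1$:

1. Choose $p_u$ within $\varepsilon/H$ of the supremum defining $U_{t-1}(r(u))$.
2. Read the turn exactly when $a_t<r(u)$.
3. Make a child fresh exactly when this lowers its value of $r$.

The child reached after effect $e$ then has value $\Phi_t(r(u),p_u(e))$. In particular, this holds at a skipping vertex, where $\Phi_t$ does not depend on $e$. Taking $\sigma_u=1/r(u)$ and using Eq. (8) gives

$$D=a_0T'+\sum_t(a_tA_t'+c_tW_t')=\sum_u\frac{P(u)}{r(u)}\ \ge\ F(\mathbf a)-\varepsilon. \tag{9}$$

**Mixing plans.** Let $\mathbf V$ list the positive bounds in Eq. (2). Let $\mathbf V'$ list the corresponding components of a plan at $\delta=0$.

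Allow each node to draw its plan from a finite mixture. At $\delta=0$, every plan has mean zero, so $(D,\mathbf V')$ is averaged linearly. The attainable pairs thus form a convex set $\mathcal K$ containing $(0,\mathbf 0)$. Put

$$D^\star=\sup\{D:(D,\mathbf V')\in\mathcal K,\ \mathbf V'\le\mathbf V\}.$$

We show that $(D^\star)^2\ge\Gamma_{\rm C}$, assuming without loss of generality that $D^\star<\infty$. The point $(0,\mathbf 0)$ is strictly feasible. Lagrange duality for convex programs with a strictly feasible point (Luenberger, 1969, Section 8.3) gives $\boldsymbol\lambda\ge0$ with

$$2D+\boldsymbol\lambda\cdot(\mathbf V-\mathbf V')\le2D^\star\qquad\text{for all }(D,\mathbf V')\in\mathcal K .$$

Form a schedule $\mathbf a$ by adding $\varepsilon$ to every entry of $\boldsymbol\lambda$ and making the remaining thresholds infinite. The plan in Eq. (9) then gives

$$2\sqrt{\Gamma_{\rm C}}\ \le\ S(\mathbf a)+F(\mathbf a)\ \le\ 2D^\star+\varepsilon(1+\|\mathbf V\|_1).$$

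Letting $\varepsilon\downarrow0$ proves the claim.

**Information.** Take any feasible mixture, and multiply all its coefficients by $1-\varepsilon$. Every component with a positive bound now has slack at $\delta=0$, and it is continuous in $\delta$. Components with a zero bound vanish for every $\delta$, by the restrictions on plans. Hence the instances lie in $\mathfrak F$ on some interval $|\delta|\le\delta_0$.

Give the collector each node's plan for free. When a probe reaches $u$, also reveal the entry $\xi_u$ of that history's array. This determines every value of $X$ the collector observes.

Each probe reveals at most one new Gaussian variable. Unrevealed entries are independent of the transcript, and the effect laws do not depend on $\delta$. The whole experiment can therefore be simulated from $B$ independent $\mathcal N(\delta,1)$ observations and parameter-free randomness.

Equation (7), with $I=B$, gives $\mathcal C^\star\ge(1-\varepsilon)^2D^2$. Letting $D\uparrow D^\star$ and $\varepsilon\downarrow0$ yields $\mathcal C^\star\ge\Gamma_{\rm C}$. This completes the proof of Theorem 1. □

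### A.6 Proofs of the Consequences

*Proof of Corollary 1.* Since $r_t\le\min(a_0,c_t)$, we have $F\ge H/a_0$ and $F\ge1/c_t$. Thus $\Gamma_{\rm C}\ge HT+\sum_tW_t$. Also $\Gamma_{\rm P}\ge\sum_tA_t$. Width-one ECE has constant at most

$$H\Big(T+\sum_t(A_t+W_t)\Big)\le2H\Gamma\le2H\mathcal C^\star .$$

For the second claim, allow all binary laws, set $T=1/H$ and $A_1=A_2=1$, and set the other bounds to zero. The instance of Section 3 belongs to this class, so Eq. (1) applies.

Use $a_0=1$ and $a_1=a_2=1/(2H)$, with all other thresholds infinite. Throughout the class, a pool costs at most $8H$ and has MSE at most $2/H$. Lemma 2 gives $\mathcal C^\star\le16$. □

*Proof of Corollary 2.* For the upper bound, let $j$ attain $\Lambda$ and put $\beta=J^{-j}\sqrt{\Lambda/(4H)}$. Take $a_0=1$ and every $c_t=\infty$. Set $a_t=\beta/\sqrt{A_t}$ for $1\le t\le j$, and $a_t=J^{-j}$ for $t>j$.

There are at most $J^j$ representatives through turn $j$. Later splits create only weights above $J^{-j}/2$, so there are never more than $3J^j$. A pool therefore costs at most $4HJ^j+\sqrt{\Gamma_{\rm P}}/\beta$. By Proposition 1, its MSE is at most $\Lambda J^{-j}+\beta\sqrt{\Gamma_{\rm P}}$. The product of these bounds is

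$$\big(2\sqrt{H\Lambda}+\sqrt{\Gamma_{\rm P}}\big)^2\le5(H\Lambda+\Gamma_{\rm P}),$$

and Lemma 2 applies.

For the lower bound, fix any schedule and use uniform effect laws, so that $r_t$ is deterministic. Put $k=\lceil H/2\rceil$ and $x=r_k/2$. Then $F\ge(H-k+1)/r_k\ge H/(4x)$.

Let $j$ count the turns $1\le t\le k$ with $a_t\le x$. At each such turn, $r_t-x\le(r_{t-1}-x)/J$. At the other turns, $r_t$ does not increase. Hence $x=r_k-x\le a_0J^{-j}$. Since the $A_t$ are nonincreasing,

$$S\ \ge\ x\Big(J^jT+\sum_{j<t\le k}A_t\Big)\ \ge\ x\Big(\Lambda-\sum_{t>k}A_t\Big).$$

Moreover, $H\sum_{t>k}A_t\le2k^2A_k\le2\Gamma_{\rm P}$. It follows that $H\Lambda\le4\Gamma_{\rm C}+2\Gamma_{\rm P}$, so $\Gamma_{\rm P}+H\Lambda\le7\Gamma$. Theorem 1 completes the proof. □

*Proof of Corollary 3.* In both cases $\Gamma_{\rm P}=k^2A=H$.

For the balanced family, take $a_0=2^k$ and $c_t=2^{k-t}$ for $t\le k$. Let $a_1,\dots,a_k$ tend to zero, and make later thresholds infinite. For $t\le k$, every trajectory has

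$$r_t\ge2^{k-t}\big(1-\tfrac1{2k}\big)^t\ge\tfrac12 ,$$

and $r_t$ is constant afterward. Thus $F\le2H$ and $S\to k+1$. Theorem 1 gives the upper bound.

For the skewed family, take any schedule with finite $S$ and scale it so that $S=1$. Then $a_t\le1/A$ for $1\le t\le k$. Put $c_0=a_0$, and replace $c_t$ by $\min_{s\le t}c_s$. This leaves the resolution unchanged and preserves $\sum_{t=0}^k2^{t-k}c_t\le1$.

Use the law $(\eta,1-\eta)$ with $\eta=1/(4k)$ at every turn. Since $F\ge(H/2)\,\mathbb E[1/r_k]$, it suffices to show $\mathbb E[1/r_k]\ge k^2/8$. This is immediate if $c_k<k^{-2}$, so assume $c_k\ge k^{-2}$.

Let $\rho_0=c_0$ and $\rho_t=\min(c_t,q_t\rho_{t-1})$. For $t\le k$, induction gives

$$r_t\le\rho_t+1/A,\qquad \rho_t\ge c_t\prod_{s\le t}q_s .$$

Hence $\rho_k\ge\eta^kk^{-2}=1/A$, and so $r_k\le2\rho_k$.

Let $E_t$ be the event that the first $t$ effects all take the likelier value. Its probability is $(1-\eta)^t\ge3/4$. On this event, $q_t\rho_{t-1}\ge(1-\eta)^tc_{t-1}$. We also have

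$$\frac1{\rho_t}\ \ge\ \frac1{q_t\rho_{t-1}}+\mathbf 1_{E_t}\Big(\frac1{c_t}-\frac1{q_t\rho_{t-1}}\Big).$$

The variable $q_t$ is independent of $\rho_{t-1}$, and $\mathbb E[1/q_t]=2$. Taking expectations gives

$$\mathbb E\frac1{\rho_t}\ \ge\ 2\,\mathbb E\frac1{\rho_{t-1}}+\frac3{4c_t}-\frac1{c_{t-1}} .$$

Unrolling this recursion and applying Cauchy–Schwarz yields

$$\mathbb E\frac1{\rho_k}\ \ge\ \frac14\sum_{t=0}^k\frac{2^{k-t}}{c_t}\ \ge\ \frac{(k+1)^2}4 .$$

Thus $\mathbb E[1/r_k]\ge k^2/8$ and $\Gamma_{\rm C}\ge k^2H/16$. Theorem 1 gives the lower bound. □
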